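# How Much Can Local Training Accelerate Distributed Nonconvex Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex finite-sum learning on a connected network of $N$ agents holding $m$ data points each. Between two communication rounds, an agent may evaluate $\tau$ component gradients. We design a variance-reduced local training method that sends at most one vector per neighbor per round. For $\tau<m$, its mean squared gradient norm after $K$ rounds is
$$\mathcal O\Big(\frac{\Delta}{K}\Big[\delta\bar d+\frac L\tau\sqrt{\eta\tau+m/N}\Big]\Big),$$
and for $\tau\ge m$ the square root becomes $\sqrt m$. Here $\Delta$ is the initial gap, $L$ the smoothness constant, $\delta\le 2L$ the dissimilarity of the local costs, $\bar d$ an average distance, and $\eta\le1+\ln N$. We also prove a lower bound for all randomized algorithms. It matches this rate up to $\mathcal O(\log N)$ on every graph, and up to a constant on complete graphs, stars, binary trees and grids. Consequently, until dissimilarity dominates, the best rate improves as $1/\tau$ for $\tau\le m/N$, as $1/\sqrt\tau$ for $m/N\le\tau\le m$, and as $1/\tau$ again for $\tau\ge m$.

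## I. Introduction

When a model is trained on data spread over a network, exchanging messages is often slower than computing gradients. Local training responds by doing more computation between exchanges. This paper quantifies what that computation can achieve.

Each of $N$ agents owns an empirical risk, and together they seek a stationary point of the average:
$$f_i(x)=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^n. \tag{1}$$

Ren, Bastianello, Johansson and Parisini [1] combine local training with variance reduction in the algorithm LT-ADMM-VR. Their Theorem 2 gives the rate $\mathcal O(\Delta/(K\gamma\tau))$, plus an initialization term, for $K$ rounds with $\tau$ local steps of size $\gamma$. However, it requires $\gamma=\mathcal O(\tau^{-3})$, so the guarantee does not improve as $\tau$ grows. Each round also needs a full local gradient.

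The contributions of this paper are the following.

- We propose Local Training with Expanding-Neighborhood Variance Reduction (LT-ENVR). It uses $\mathcal O(\tau)$ component gradients per agent per round, even when $\tau$ is much smaller than the datasets.
- We prove exact convergence at a rate that improves with $\tau$ after the step-size is substituted (Theorem 1). Network distances multiply only the dissimilarity $\delta$. The remaining term depends on the graph through a factor of at most $\sqrt{1+\ln N}$.
- We prove a lower bound for arbitrary randomized algorithms with messages of unlimited size (Theorem 2). It holds when every $f_{i,h}$ is $L$-smooth. Its $\tau$-dependent part holds even on a complete graph with $f_1=\dots=f_N$.

**Table I.** Leading term in the number of rounds needed for $\mathbb E\|\nabla F\|^2\le\varepsilon^2$, divided by $\Delta/\varepsilon^2$. Here $m_i=m$, and each agent evaluates $\tau$ gradients per round.

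| Algorithm [Ref.] | Rounds |
|---|---|
| LT-ADMM-VR [1], LPDVR [2] | $L\chi(1+m/\tau)$ at best |
| DEAREST [5] | $L\sqrt\chi+L\sqrt{m/N}/\tau$ |
| BVR-L-SGD [6], run over a tree | $\delta D+L\sqrt{D/\tau}+L\sqrt{m/N}/\tau$ |
| LT-ENVR, $\tau<m$ [this work] | $\delta\bar d+L\sqrt{\eta/\tau}+L\sqrt{m/N}/\tau$ |
| LT-ENVR, $\tau\ge m$ [this work] | $\delta\bar d+L\sqrt m/\tau$ |
| Lower bound [this work] | $\delta\kappa+L\sqrt{\min\{m,\tau+m/N\}}/\tau$ |

In the table, $D$ is the diameter and $\chi$ is the condition number of the Laplacian. The parameters $\bar d\le D$, $\eta\le1+\ln D$ and $\kappa$ are defined in (2) and (8).

### A. Comparison with the state of the art

Table I collects the closest guarantees. Liu et al. [2] improve the step-size of [1] from order $\tau^{-3}$ to order $\tau^{-1}$. The product $\gamma\tau$ then stays bounded, so their rate does not improve with $\tau$ either.

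Among methods without local training, GT-SARAH [3] and DESTRESS [4] led to DEAREST [5]. Its term $L\sqrt\chi$ persists however large $\tau$ is and however similar the agents are.

With a server, local training is known to exploit similarity [6]–[8]. The closest result is that of Murata and Suzuki [6], whose coefficient is $\delta+L/\sqrt\tau+L\sqrt{m/N}/\tau$. Emulating each server round by $\Theta(D)$ rounds on a tree gives the corresponding row of Table I. Theorem 1 is never worse than that row. It replaces $\sqrt D$ by $\sqrt\eta$, replaces $D$ by $\bar d$, and gains a further factor when $\tau>m$. On a star with $\tau\le m$ the two upper bounds agree, and our contribution there is the proof of optimality.

Several lower bounds are related to ours. Lu and De Sa [9] obtain a term proportional to the diameter, and our term $\delta\kappa$ adapts their argument. For a stochastic oracle, Patel et al. [7] leave a gap between an upper bound containing $L/\sqrt\tau$ and a lower bound containing $L/\tau$. Theorem 2 settles the finite-sum version of that question.

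Peng, Tang and Jia [10] prove the optimal sequential bound for individually smooth finite sums. It yields the term $L\sqrt{m/N}/\tau$ when similarity is unrestricted. We show that this term survives at $\delta=0$, and we obtain the additional term $L\sqrt{\min\{m,\tau\}}/\tau$, which no number of agents can remove.

We borrow several tools. Recursive gradient differences come from SARAH [11]. Training at a single agent with a global correction is used in [6]–[8]. Pipelined sums on a tree appear in [12], and averaging over workers near a pivot appears in [13]. The lower bound builds on the randomly rotated chains of [14], the oracle model of [15], and the idea of spreading a weak signal over all components, as in [10].

*Outline.* Section II states the problem and the algorithm. Section III presents and discusses the results, and Section IV concludes. The appendices contain the proofs.

*Notation.* Norms are Euclidean, and $\operatorname{dist}$ is graph distance. We write $m_u=\max_im_i$ and $\bar m=\frac1N\sum_im_i$. The letters $c,C$ denote positive universal constants.

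## II. Problem Formulation and Algorithm Design

### A. Problem formulation

All agents know an initial point $x_0$.

**Assumption 1.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, and $N\ge2$.

**Assumption 2.** We have $F(x_0)-\inf F\le\Delta$, and for all $i,x,y$,
$$\frac1{m_i}\sum_{h=1}^{m_i}\|\nabla f_{i,h}(x)-\nabla f_{i,h}(y)\|^2\le L^2\|x-y\|^2 .$$

This inequality is weaker than $L$-smoothness of every component, which is assumed in [2] and used in the variance estimate of [1]. It implies that $f_i$ and $F$ are $L$-smooth.

**Assumption 3.** For some $\delta\in[0,2L]$, each $\psi_i=f_i-F$ has a $\delta$-Lipschitz gradient.

This is the usual second-order similarity condition [6]–[8]. It excludes no problem, since Assumption 2 implies it with $\delta=2L$.

In a *round with budget $\tau$*, each agent makes $\tau$ sequential queries and then sends messages to its neighbors. A query returns the value and gradient of one of the agent's components at a chosen point.

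### B. Algorithm design

Choose any agent as leader, label it $1$, and fix a shortest-path tree rooted there. Let $d_i=\operatorname{dist}(1,i)$ and $N_r=|\{i:d_i\le r\}|$, and define
$$\bar d=\frac1N\sum_{i=1}^Nd_i,\qquad \eta=\sum_{r=0}^{D-1}\frac1{N_r}. \tag{2}$$
Then $1/2\le\bar d\le D$. Since $N_0=1$ and $N_r\ge r+1$ for $r<D$, we also have $1\le\eta\le1+\ln D$.

The leader produces iterates $x_1,x_2,\dots$ and streams them down the tree. A *batch of size $b$* at agent $i$ consists of $b$ fresh independent uniform indices if $b<m_i$, and of the whole dataset otherwise. We write $\nabla f_{i,\mathcal B}$ for the mean gradient over a batch $\mathcal B$.

On receiving $x_j$, agent $i$ draws a batch of size $\tau$ and computes the increment
$$y_{i,j}=\nabla f_{i,\mathcal B}(x_j)-\nabla f_{i,\mathcal B}(x_{j-1}). \tag{3}$$
For $j\le0$ we set $x_j=x_0$ and $y_{i,j}=0$.

The agent also computes full gradients in the background. Let $P_i=\lceil m_i/\tau\rceil$. For each positive multiple $s$ of $P_i$, it spreads the evaluation of $\nabla f_i(x_s)$ over the $P_i$ rounds in which it processes $x_s,\dots,x_{s+P_i-1}$. Let $s_i(j)$ be the largest multiple of $P_i$ not exceeding $j-P_i+1$. After processing $x_j$, the agent can form
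$$g_{i,j}=\nabla f_i(x_{s_i(j)})+\sum_{l=s_i(j)+1}^{j}y_{i,l}. \tag{4}$$

A reply from agent $i$ takes $2d_i$ rounds, and the leader does not wait for it. An increment that is $a$ rounds old is averaged over the agents that have had time to reply, namely $\mathcal V_a=\{i:2d_i\le a\}$:
$$v_k=\frac1N\sum_{i=1}^Ng_{i,k-2D}+\sum_{a=0}^{2D-1}\frac1{|\mathcal V_a|}\sum_{i\in\mathcal V_a}y_{i,k-a}. \tag{5}$$
Each increment is thus estimated more accurately as it ages. The vector $v_k$ is the sum of the shares
$$c_{i,k}=\frac{g_{i,k-2D}}N+\sum_{a=2d_i}^{2D-1}\frac{y_{i,k-a}}{|\mathcal V_a|},$$
so it can be accumulated along the tree with one vector per edge.

For local training, set
$$\mu=\min\{\tau,m_1\},\qquad q=\lceil\sqrt\mu\rceil,\qquad Q=q\lfloor\tau/\mu\rfloor .$$
Starting from $\phi_k^0=x_k$, the leader takes $Q$ steps $\phi_k^{t+1}=\phi_k^t-\gamma w_k^t$ and sets $x_{k+1}=\phi_k^Q$. Here $w_k^0=v_k$, and for $0<t<Q$,
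$$w_k^t=\begin{cases}v_k+\nabla f_1(\phi_k^t)-\nabla f_1(x_k),& q\text{ divides }t,\\ w_k^{t-1}+\nabla f_{1,\mathcal B}(\phi_k^t)-\nabla f_{1,\mathcal B}(\phi_k^{t-1}),&\text{otherwise},\end{cases} \tag{6}$$
with batches of size $q$.

**Algorithm 1 (LT-ENVR).**

*Input:* $x_0,\tau,K,\gamma$. Every agent first computes $\nabla f_i(x_0)$.

In round $k=-D,\dots,K-1$, agent $i$ sets $j=k-d_i$ and does the following.

1. If $j\ge1$, compute (3), advance the background gradient by at most $\tau$ components, and form (4).
2. Add $c_{i,k+d_i}$ to the vectors received from its children in the previous round. At the leader, for $k\ge0$, the result is $v_k$.
3. If $i=1$ and $k\ge0$, perform local training to obtain $x_{k+1}$.
4. Send $x_j$ to the children, and send the sum from step 2 to the parent.

The schedule is feasible. The share $c_{i,k+d_i}$ involves only indices up to $j$, and the children's messages from round $k-1$ refer to the same index $k+d_i$.

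Step 1 costs at most $3\tau$ evaluations. The first case of (6) occurs only if $\mu=m_1$, so step 3 costs at most $\lfloor\tau/\mu\rfloor(2q(q-1)+\mu)\le5\tau$. Hence one round of Algorithm 1 fits into eight rounds with budget $\tau$.

## III. Convergence Analysis and Discussion

We measure stationarity by
$$\mathcal D_k=\frac1Q\sum_{t=0}^{Q-1}\mathbb E\|\nabla F(\phi_k^t)\|^2 .$$
This is the inner-iterate part of the metric in [1], for a single shared model. If the leader broadcasts a uniformly chosen inner iterate $\hat x$, then $\mathbb E\|\nabla F(\hat x)\|^2=\frac1K\sum_k\mathcal D_k$. Appendix I outlines the proofs, and the later appendices give the details.

### A. Convergence with variance reduction

Define
$$\Lambda=\delta\bar d+\frac{L\sqrt M}{\tau},\qquad M=\begin{cases}\eta\tau+\bar m/N,&\tau<m_u,\\ m_u,&\tau\ge m_u.\end{cases} \tag{7}$$

**Theorem 1 (Upper bound).** Under Assumptions 1–3, for all integers $\tau,K\ge1$ and every $0<\gamma\le1/(8Q\Lambda)$, LT-ENVR satisfies
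$$\frac1K\sum_{k=0}^{K-1}\mathcal D_k\le\frac{2\Delta}{K\gamma Q}.$$
With the largest admissible step-size,
$$\frac1K\sum_{k=0}^{K-1}\mathcal D_k\le\frac{16\Delta}{K}\Big(\delta\bar d+\frac{L\sqrt M}\tau\Big).$$

Counting the initialization and the final broadcast gives the following.

**Corollary 1 (Round complexity).** All agents obtain a common $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ within
$$8\big(\lceil m_u/\tau\rceil+2D+\lceil16\Lambda\Delta/\varepsilon^2\rceil\big)$$
rounds with budget $\tau$.

### B. Limits of local training

We now allow any randomized algorithm, with shared randomness and messages of any size. Its output may use all the information held anywhere in the network, which covers the averaged iterates of [1], [2]. Let $m_i=m$ and $x_0=0$, and define
$$\kappa=\max_{\emptyset\ne U,U'\subseteq\mathcal V}\frac{\min\{|U|,|U'|\}}N\operatorname{dist}(U,U'),\qquad \underline\Lambda=\delta\kappa+\frac L\tau\sqrt{\min\Big\{m,\ \tau+\frac mN\Big\}}. \tag{8}$$

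**Theorem 2 (Lower bound).** Fix a graph satisfying Assumption 1, integers $m,\tau\ge1$ and $K\ge D+m/\tau$, and parameters $L,\Delta>0$ and $\delta\in[0,2L]$. There are a dimension $n$ and a distribution over problems (1) such that:

1. every problem satisfies Assumptions 2 and 3, and all its components are $L$-smooth;
2. the output $\hat x$ of every algorithm using $K$ rounds with budget $\tau$ satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\underline\Lambda\,\Delta/K .$$

Let $K^\star(\varepsilon)$ be the least number of rounds with which some algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ under Assumptions 2 and 3, in every dimension.

**Corollary 2 (Optimality).** Choose a leader that minimizes $\bar d$. For all sufficiently small $\varepsilon$,
$$c\,\underline\Lambda\,\Delta/\varepsilon^2\le K^\star(\varepsilon)\le C\Lambda\Delta/\varepsilon^2 .$$
On every connected graph, $\Lambda/\underline\Lambda=\mathcal O(\log N)$. Moreover,
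$$K^\star(\varepsilon)=\Theta\bigg(\frac\Delta{\varepsilon^2}\Big[\delta D+\frac L\tau\sqrt{\min\{m,\ \tau+m/N\}}\Big]\bigg) \tag{9}$$
in the following cases:

1. complete graphs, stars, complete binary trees, and equal-sided grids or tori of fixed dimension at least two, for all $m,\tau,\delta$;
2. rings and paths, for all $m,\tau$ and all $\delta\ge L/\sqrt m$.

### C. Discussion

*1) Choice of step-size.* If $\delta\bar d\le L\sqrt M/\tau$ and $M=\mathcal O(\mu)$, Theorem 1 permits $\gamma=\Theta(1/L)$, independently of $\tau$ and $N$. The ratio $\min_im_i/\max_im_i$, which restricts the step-size in [1], does not appear.

*2) Convergence rates.* The second term in the bracket of (9) has three regimes.

| Budget | Order of the term |
|---|---|
| $\tau\le m/N$ | $L\sqrt{m/N}/\tau$ |
| $m/N\le\tau\le m$ | $L/\sqrt\tau$ |
| $\tau\ge m$ | $L\sqrt m/\tau$ |

Acceleration proportional to $\tau$ is therefore available in the first and last regimes, and impossible in the middle one. It stops when this term reaches $\delta D$.

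As an example, take a ring with $m=N^2$, $\tau=\sqrt N$ and $\delta=L/\sqrt m$. The coefficients in Table I have order $LN$ for DEAREST, $LN^{1/4}$ for BVR-L-SGD, and $L$ for LT-ENVR. The last is optimal.

*3) Uncoordinated parameters.* Unequal amounts of local training are tested numerically in [1]. Our proof covers individual budgets $\tau_i$. Theorem 1 then holds with $M/\tau^2$ replaced by
$$\frac{\min\{\tau_1,m_1\}}{\tau_1^2}+\sum_{i:\,\tau_i<m_i}\bigg(\frac{m_i}{N^2\tau_i^2}+\frac1{\tau_i}\sum_{r=d_i}^{D-1}\frac1{N_r^2}\bigg).$$
It suffices to write $\tau_i$ in (11) and $\tau_1$ in (12).

*4) Limitations.* LT-ENVR needs a leader, a reliable spanning tree, and storage for $\mathcal O(D)$ vectors per agent. A logarithmic gap also remains on some graphs. On bounded-degree expanders with $\delta$ comparable to $L$, the term $L\sqrt\chi$ of [5] is smaller than $\delta\bar d$ by a factor of order $\log N$.

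## IV. Concluding Remarks

We determined how the round complexity of nonconvex finite-sum learning depends on the local computation budget. The answer is sharp up to one logarithm on every graph, and up to constants on several standard families. Open questions include removing that logarithm and attaining the same rate without a leader.

## Appendix I. Proof sketch of the main theorems

*Theorem 1.* An increment of age $a$ has bias proportional to $\delta(1-|\mathcal V_a|/N)$ and variance proportional to $L^2/(\tau|\mathcal V_a|)$. Summing over ages produces $\bar d$ and $\eta$ (Lemma 1). All estimation errors are then bounded by the squared lengths of the leader's steps (Lemma 2), and the descent inequality absorbs them.

*Theorem 2.* We construct a chain whose gradient remains large until its last hidden direction is found (Lemma 3). If a phase of the algorithm sees too few components, it advances by at most one link (Lemma 4). Three choices of components and phases give the three terms of the bound.

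## Appendix II. Convergence analysis for LT-ENVR

### A. Key bounds

**Lemma 1.** Let $X=\sum_{l=1}^{K}\mathbb E\|x_l-x_{l-1}\|^2$. Then
$$\sum_{k=0}^{K-1}\mathbb E\|v_k-\nabla F(x_k)\|^2\le\Big(4\delta\bar d+\frac{L\sqrt{2M}}\tau\Big)^2X .$$

*Proof.* Put $e_{i,l}=y_{i,l}-\nabla f_i(x_l)+\nabla f_i(x_{l-1})$. Telescoping in (4) and (5) gives $v_k-\nabla F(x_k)=b_k+\xi_k$, where
$$\begin{aligned}
b_k&=\sum_{a=0}^{2D-1}\frac1{|\mathcal V_a|}\sum_{i\in\mathcal V_a}\big(\nabla\psi_i(x_{k-a})-\nabla\psi_i(x_{k-a-1})\big),\\
\xi_k&=\frac1N\sum_{i=1}^N\ \sum_{l=s_i(k-2D)+1}^{k-2D}e_{i,l}+\sum_{a=0}^{2D-1}\frac1{|\mathcal V_a|}\sum_{i\in\mathcal V_a}e_{i,k-a}.
\end{aligned}$$

*Bias.* Since $\sum_i\psi_i=0$, a sum over $\mathcal V_a$ is the negative of the sum over its complement. By Assumption 3, the $a$-th term of $b_k$ has norm at most
$$\delta\,\frac{\min\{|\mathcal V_a|,N-|\mathcal V_a|\}}{|\mathcal V_a|}\|x_{k-a}-x_{k-a-1}\|\le2\delta\Big(1-\frac{|\mathcal V_a|}N\Big)\|x_{k-a}-x_{k-a-1}\|.$$
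Agent $i$ is missing from exactly $2d_i$ of the sets $\mathcal V_a$. Hence $\sum_a(1-|\mathcal V_a|/N)=2\bar d$, and Young's convolution inequality yields
$$\sum_k\mathbb E\|b_k\|^2\le(4\delta\bar d)^2X. \tag{10}$$

*Noise.* The points $x_0,\dots,x_l$ depend only on increment batches with index below $l$ and on training batches from rounds before $l$. Conditionally on all those batches, the vectors $e_{1,l},\dots,e_{N,l}$ are independent and centered. Therefore the $e_{i,l}$ are pairwise orthogonal in $L^2$. By Assumption 2,
$$\mathbb E\|e_{i,l}\|^2\le\frac{L^2}\tau\mathbb E\|x_l-x_{l-1}\|^2,$$
and $e_{i,l}=0$ if $\tau\ge m_i$.

A given $e_{i,l}$ occurs at most once in each $\xi_k$, with a deterministic coefficient. Since $j-s_i(j)\le2P_i-2\le2m_i/\tau$, it occurs in the first sum for at most $2m_i/\tau$ values of $k$. In the second sum, it has coefficient $1/N_r$ at the two ages $a=2r$ and $a=2r+1$, for each $r=d_i,\dots,D-1$. Thus
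$$\sum_k\mathbb E\|\xi_k\|^2\le2L^2X\sum_{i:\,\tau<m_i}\bigg(\frac{m_i}{N^2\tau^2}+\frac1\tau\sum_{r=d_i}^{D-1}\frac1{N_r^2}\bigg)\le\frac{2L^2M}{\tau^2}X. \tag{11}$$
The last step uses $\sum_i\sum_{r=d_i}^{D-1}N_r^{-2}=\eta$. If $\tau\ge m_u$, the sum over $i$ is empty.

Minkowski's inequality combines (10) and (11). ∎

**Lemma 2.** Let $S=\sum_{k=0}^{K-1}\sum_{t=0}^{Q-1}\mathbb E\|\phi_k^{t+1}-\phi_k^t\|^2$. Then $L\le2Q\Lambda$, and
$$\sum_{k,t}\mathbb E\|w_k^t-\nabla F(\phi_k^t)\|^2\le36Q^2\Lambda^2S .$$

*Proof.* We have $Q\ge\tau/(2\sqrt\mu)$ and $\mu\le M$. Hence
$$L\le2Q\,L\sqrt\mu/\tau\le2Q\,L\sqrt M/\tau\le2Q\Lambda. \tag{12}$$

Define $\zeta_k^t=w_k^t-v_k-\nabla f_1(\phi_k^t)+\nabla f_1(x_k)$. Then
$$w_k^t-\nabla F(\phi_k^t)=\big[v_k-\nabla F(x_k)\big]+\big[\nabla\psi_1(\phi_k^t)-\nabla\psi_1(x_k)\big]+\zeta_k^t .$$
We bound the expected squared norm of each term, summed over $k$ and $t$.

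- By Cauchy–Schwarz, $X\le QS$. Lemma 1 then bounds the first term by $Q^2(4\delta\bar d+L\sqrt{2M}/\tau)^2S$.
- By Assumption 3 and Cauchy–Schwarz, the second term contributes at most $\delta^2Q^2S$.
- By (6), $\zeta_k^t$ vanishes when $q$ divides $t$, and it is a martingale between such times. Its increment at time $t$ has second moment at most $(L^2/q)\,\mathbb E\|\phi_k^t-\phi_k^{t-1}\|^2$. Each increment persists for at most $q$ steps, so the third term contributes at most $L^2S$.

Using $\bar d\ge1/2$ and (12),
$$Q\Big(4\delta\bar d+\frac{L\sqrt{2M}}\tau\Big)+Q\delta+L\le Q\Big(6\delta\bar d+(2+\sqrt2)\frac{L\sqrt M}\tau\Big)\le6Q\Lambda .$$
Minkowski's inequality completes the proof. ∎

### B. Theorem 1

For $x^+=x-\gamma w$, smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give the standard inequality [16]
$$F(x^+)\le F(x)-\frac\gamma2\|\nabla F(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|w-\nabla F(x)\|^2 .$$
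Sum it over all $KQ$ steps, take expectations, and apply Lemma 2:
$$\frac{\gamma Q}2\sum_{k=0}^{K-1}\mathcal D_k\le\Delta-\frac1{2\gamma}\big(1-\gamma L-36\gamma^2Q^2\Lambda^2\big)S .$$
For $\gamma\le1/(8Q\Lambda)$, the bracket is at least $1-\frac14-\frac{36}{64}>0$. Dropping the last term proves the theorem. ∎

## Appendix III. Analysis of the lower bound

### A. Key bounds

A *configuration* is a family of vectors $\alpha_{i,h}\in\mathbb R^p$ whose mean $e_0=\frac1{Nm}\sum_{i,h}\alpha_{i,h}$ has unit norm. Let $A\ge1$ bound their norms. The dimension $p$ may be enlarged by padding with zeros.

Call a set $\mathcal S$ of index pairs *blind* if the projection of $e_0$ onto $\operatorname{span}\{\alpha_{i,h}:(i,h)\in\mathcal S\}$ has norm at most $1/\sqrt2$.

Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Put $\lambda=2^{-9}$ and $z(\xi)=\xi/\sqrt{1+\|\xi\|^2}$.

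Let $O_1,\dots,O_J$ be independent Haar-distributed orthogonal $p\times p$ matrices. For $x=(x^1,\dots,x^J)\in(\mathbb R^p)^J$, set $\theta_0=1$ and $\theta_j=\langle O_je_0,z(x^j)\rangle$, and define
$$\Phi_{i,h}(x)=\frac\lambda2\|x\|^2-\sum_{j=1}^J\Psi(\theta_{j-1})\big(1+\langle O_j\alpha_{i,h},z(x^j)\rangle\big). \tag{13}$$
The mean of these functions is
$$\Phi(x)=\frac\lambda2\|x\|^2-\sum_{j=1}^J\Psi(\theta_{j-1})(1+\theta_j).$$

**Lemma 3.** For every choice of the matrices:

1. $\Phi(0)-\inf\Phi\le2J$;
2. each $\Phi_{i,h}$ is $\ell_0A$-smooth, where $\ell_0$ is universal;
3. if $\theta_J<3/4$, then $\|\nabla\Phi(x)\|\ge2^{-11}$.

*Proof.* Claim 1 follows from $\Phi(0)=-1$ and $\Phi\ge-2J$.

For claim 2, the map $z$ and its first two derivatives are bounded in operator norm, independently of $p$. Each summand in (13) therefore has a Hessian of norm at most $CA$. A summand involves at most two consecutive blocks, and a block occurs in at most two summands. The claim follows.

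For claim 3, take the first $j\ge1$ with $\theta_j<4/5$, so that $\Psi(\theta_{j-1})=1$. Write $u=O_je_0$, $z=z(x^j)$, $\theta=\theta_j$ and $s=\sqrt{1+\|x^j\|^2}$. The $j$-th block of $\nabla\Phi$ is
$$G=\lambda sz-\frac as(u-\theta z),\qquad a=1+\Psi'(\theta_j)(1+\theta_{j+1})\ge1,$$
with $a=1$ if $j=J$. Note that $1-\theta^2\ge1-\|z\|^2=s^{-2}$.

If $s\le4$, then
$$-\langle G,u\rangle=\frac as(1-\theta^2)-\lambda s\theta\ge\frac1{64}-4\lambda=\frac1{128}.$$
If $s>4$, then
$$\langle G,z-u\rangle=\lambda s(\|z\|^2-\theta)+\frac as\Big(1-\theta^2-\frac\theta{s^2}\Big)\ge4\lambda\Big(\frac{15}{16}-\frac45\Big)>\frac\lambda2 .$$
Since $\|u\|=1$ and $\|z-u\|\le2$, both cases give $\|G\|\ge\lambda/4=2^{-11}$. ∎

Index the queries by *slots* $(i,t)$, with $0\le t<K\tau$. Slot $(i,t)$ belongs to round $\lfloor t/\tau\rfloor$. Its *past* consists of the earlier slots of agent $i$, together with the slots $(i',t')$ such that $i'\ne i$ and
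$$\lfloor t'/\tau\rfloor+\operatorname{dist}(i,i')\le\lfloor t/\tau\rfloor .$$
This relation is transitive, and every slot in the past has $t'<t$. A query is a function of the algorithm's random seed and the answers in its past.

Partition $\{0,\dots,K\tau-1\}$ into consecutive intervals, called phases and numbered $1,\dots,J-1$. Call the partition *admissible* if, for every slot, the components queried in its past during the same phase form a blind set, whatever the algorithm does.

**Lemma 4.** Suppose the partition is admissible and $p$ is large enough. For $L'>0$, define
$$f_{i,h}(x)=\frac\Delta{2J}\Phi_{i,h}(\beta x),\qquad\beta^2=\frac{2JL'}{\ell_0A\Delta}.$$
Then each component is $L'$-smooth, $F(0)-\inf F\le\Delta$, and every algorithm satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\frac{L'\Delta}{AJ}. \tag{14}$$

*Proof.* The first two claims follow from Lemma 3. The scaling is known to the algorithm, so we may work with (13). Treat the output as one further slot, in phase $J$, whose past contains all queries.

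Consider a modified run in which each query in phase $j$ is answered using only the first $j$ summands of (13) and the quadratic term. Given the query, the answer for component $(i,h)$ depends on the matrices only through $O_1,\dots,O_{j-1}$ and $O_j\alpha_{i,h}$. It equals the true answer whenever
$$\theta_l<3/4\quad\text{for all }l\ge j \tag{15}$$
at the query point, because the omitted summands then vanish near that point.

Fix a slot in phase $j$ of the modified run. Condition on the seed and on $O_1,\dots,O_{j-1}$. Go through the phase-$j$ slots in its past in time order, revealing $O_j\alpha_{i,h}$ whenever component $(i,h)$ is chosen. Each choice depends only on vectors already revealed. At the end, the query point of the fixed slot is determined, and the revealed index set $\mathcal S$ is blind.

By invariance of Haar measure, applied after each revelation, $O_j$ is conditionally uniform among the orthogonal matrices consistent with the revealed vectors. Decompose $e_0=e_\parallel+e_\perp$ relative to the span of the vectors indexed by $\mathcal S$. Then $\|e_\parallel\|\le1/\sqrt2$. Moreover, $O_je_\perp$ is uniform on a sphere of radius at most one, in a subspace of dimension at least $p-Nm$.

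Since $\|z\|\le1$ and $3/4-1/\sqrt2>1/25$, Chebyshev's inequality gives
$$\mathbb P(\theta_j\ge3/4)\le\frac{625}{p-Nm}.$$
For $l>j$, the query is independent of $O_l$, so the same estimate holds for $\theta_l$.

Take $p\ge Nm+1250J(NK\tau+1)$. By a union bound, with probability at least $1/2$, condition (15) holds at every slot of the modified run, including the output. On that event, induction on $t$ shows that the true and modified runs coincide. Lemma 3 then gives
$$\|\nabla F(\hat x)\|^2\ge2^{-22}\Big(\frac{\Delta\beta}{2J}\Big)^2=2^{-23}\frac{L'\Delta}{\ell_0AJ},$$
which proves (14). ∎

### B. Theorem 2

*Step 1 (Distance).* Assume $\delta>0$, since otherwise this step is unnecessary. Choose $U,U'$ attaining $\kappa$, and let $R=\operatorname{dist}(U,U')\ge1$. Shrink the larger set so that both have $\omega N$ agents. They remain at distance at least $R$, and $\kappa=\omega R$.

For orthonormal vectors $e',e''$, set $\alpha_{i,h}=e'/(\sqrt2\,\omega)$ on $U$, set $\alpha_{i,h}=e''/(\sqrt2\,\omega)$ on $U'$, and set $\alpha_{i,h}=0$ elsewhere. Then $e_0=(e'+e'')/\sqrt2$, and we may take $A=1/\omega$. Every index set that misses $U$ or misses $U'$ is blind.

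Use phases of $\lceil R/2\rceil$ rounds. Within a phase, the past of a slot involves only agents at distance less than $R/2$ from it. It cannot meet both sets, so the partition is admissible. Since $K\ge R$, we have $J\le2K/R+2\le4K/R$.

Take $L'=\delta/2\le L$. Then Assumption 3 holds, and (14) gives
$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\delta\kappa\Delta/K. \tag{16}$$

*Step 2 (A configuration with identical local costs).* Let $e_0$ and the vectors $\epsilon_{i,h}$ be orthonormal. For an integer $B\ge1$, set
$$\alpha_{i,h}=e_0+\sqrt{2B}\,\Big(\epsilon_{i,h}-\frac1m\sum_{h'=1}^m\epsilon_{i,h'}\Big),\qquad A=\sqrt{3B}. \tag{17}$$
The mean over $h$ is $e_0$ at every agent. Hence $f_i=F$ for all $i$, and Assumption 3 holds for every $\delta\ge0$.

We claim that $\mathcal S$ is blind if $|\mathcal S|\le B$ and it contains at most $m/2$ components of each agent. Let $w=\sum a_{i,h}\alpha_{i,h}$, with coefficients supported on $\mathcal S$, and put $\sigma=\sum a_{i,h}=\langle w,e_0\rangle$. Two applications of Cauchy–Schwarz give
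$$\|w\|^2=\sigma^2+2B\sum_i\Big[\sum_ha_{i,h}^2-\frac1m\Big(\sum_ha_{i,h}\Big)^2\Big]\ge\sigma^2+B\sum_{i,h}a_{i,h}^2\ge2\sigma^2 .$$
This proves the claim. In the next two steps we use (17) with $L'=L$.

*Step 3 (One agent within a round).* Let $s=\min\{\tau,\lceil m/2\rceil\}$ and $B=s$. Split every round into $\lceil\tau/s\rceil$ phases of at most $s$ time indices.

No communication occurs within a phase. The same-phase past of a slot therefore has at most $s-1\le m/2$ queries, all by one agent. The partition is admissible, and $J\le3K\tau/s$. By (14),
$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\frac{L\Delta\sqrt{\min\{\tau,m\}}}{K\tau}. \tag{18}$$

*Step 4 (All agents together).* Let $s=\lceil m/2\rceil$ and $B=Ns$. Use phases of $s$ consecutive time indices, ignoring round boundaries.

The same-phase past of a slot has at most $s-1\le m/2$ queries per agent, so the partition is admissible. Since $K\tau\ge m\ge s$, we have $J\le K\tau/s+2\le3K\tau/s$. By (14),
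$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\,\frac{L\Delta\sqrt{m/N}}{K\tau}. \tag{19}$$

Choose the construction giving the largest of (16), (18) and (19). Since $\min\{m,\tau+m/N\}\le\min\{m,\tau\}+m/N$, the theorem follows. ∎

### C. Corollary 2

We first compare $\bar d$ and $\kappa$, using the ball-growing technique of [17].

**Lemma 5.** Some choice of leader satisfies $\bar d\le24\kappa\log_2N$.

*Proof.* Put $R=8\kappa$, and repeat the following until no agent remains. Pick a remaining agent $o$, and let $U_j$ be the set of remaining agents within distance $jR$ of $o$ in $\mathcal G$. Take the least $j\ge0$ with $|U_{j+1}|\le2|U_j|$; then $j\le\log_2N$. Call $U_j$ a core, and delete $U_{j+1}$.

The cores contain at least $N/2$ agents in total, and they are pairwise more than $R$ apart. If each had fewer than $N/8$ agents, they could be grouped into two sets of at least $N/8$ agents each. That would give $\kappa>R/8=\kappa$. So some core has at least $N/8$ agents, all within distance $R\log_2N$ of its center $o$.

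Let $\pi_r$ be the fraction of agents at distance at least $r$ from this core. By (8), $r\min\{\pi_r,1/8\}\le\kappa$, and hence $\pi_r\le8\kappa/r$. With $o$ as leader,
$$\bar d\le8\kappa\log_2N+\sum_{r=1}^N\frac{8\kappa}r\le24\kappa\log_2N .\qquad∎$$

The upper bound on $K^\star$ follows from Corollary 1 for small $\varepsilon$. For the lower bound, extend an algorithm with idle rounds until Theorem 2 applies. This gives
$$\max\{K^\star,\lceil D+m/\tau\rceil\}\ge c\,\underline\Lambda\Delta/\varepsilon^2,$$
and for small $\varepsilon$ the maximum must be $K^\star$.

By (7), $M\le2\eta\min\{m,\tau+m/N\}$. Therefore
$$\Lambda/\underline\Lambda\le\max\{\bar d/\kappa,\sqrt{2\eta}\},$$
which is $\mathcal O(\log N)$ by Lemma 5.

Every graph listed in the corollary has two sets of $\Omega(N)$ agents at distance $\Omega(D)$. Hence $\kappa=\Theta(D)$ and $\bar d=\mathcal O(\kappa)$.

In case 1, $N_r=\Omega((r+1)^2)$ for $r<D$. Thus $\eta=\mathcal O(1)$, which proves (9).

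In case 2, only the term $L\sqrt{\eta/\tau}$ for $\tau<m$ needs attention. Here $\kappa=\Theta(N)$ and $\delta\ge L/\sqrt m$, so the arithmetic–geometric mean inequality gives
$$\underline\Lambda\ge\delta\kappa+\frac{L\sqrt{m/N}}\tau\ge c\,\frac{LN^{1/4}}{\sqrt\tau}.$$
Since $\eta\le1+\ln N=\mathcal O(\sqrt N)$, that term is $\mathcal O(\underline\Lambda)$, and (9) follows. ∎
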